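\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Feas}{\mathcal{F}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\DS}{\ensuremath{\mathrm{DS}}}
\newcommand{\score}{\operatorname{score}}

\begin{document}

\begin{frontmatter}

\title{Tight Frugality Bounds for Hiring a Team of Self-Dividing Agents in Undominated Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An auctioneer must buy a feasible set in a monopoly-free set system with at most $n$ elements. Every agent owns one element and can present it as several pieces with different owners. Iwasaki, Kempe, Salek and Yokoo showed that making honesty a dominant strategy then requires a frugality ratio of order $2^n$. We determine how far this ratio can be reduced if agents are assumed only to avoid dominated strategies.

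Suppose that each agent knows, to within an additive error $d\le n-2$, how many real agents are in series with her. The optimal frugality ratio is then $\Theta((n-d)^2\,2^d)$, which is $\Theta(n^2)$ for $d=0$. The upper bound is attained by a deterministic mechanism, depending on $n$ and $d$, in which every undominated strategy uses one name and bids the true cost. A version that knows neither parameter loses a factor $O((d+1)^2\log^2 n)$. The lower bound holds for path auctions. It covers all randomized mechanisms, with arbitrary messages, that are individually rational, bounded in Jackson's sense, and have a finite ratio on each set system. In contrast, individually rational dominant strategies force a ratio of at least $2^{n-3}$, even if all agents know the entire set system.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A buyer in an electronic market can usually verify neither the costs nor the identities of her sellers. Both difficulties arise when she needs several sellers to work together. In the problem of \emph{hiring a team} \cite{AT,KKT,Talwar}, agents own the elements of a set system, and an auctioneer has to purchase one of its feasible sets. The standard example is a \emph{path auction} \cite{NR}, in which the elements are edges and the feasible sets are $s$-$t$ paths. A mechanism is judged by its \emph{frugality ratio} \cite{KKT}, the worst-case ratio of its payment to a benchmark that generalizes the second-lowest cost. Without false names, the Vickrey-Clarke-Groves (VCG) mechanism has ratio at most $n$ on $n$ elements.

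Iwasaki, Kempe, Salek and Yokoo \cite{IKSY} identified a manipulation peculiar to this setting. By \emph{self-division}, the owner of an edge presents it as a path whose edges have different owners, and collects a payment for each of them. They gave a mechanism MP that is immune to this manipulation and has frugality ratio at most $2^n$. They also proved that every false-name-proof mechanism has ratio $\Omega(2^n)$. In outline, the price offered to a name must halve whenever one more name appears in series with it. A long chain of genuine agents is therefore treated as if it were exponentially expensive.

The auctioneer cannot tell a genuine chain from a fake one, but the members of the chain may well know how many they are. A carrier on a route, for instance, is likely to know how many other carriers serve that route. This suggests two questions. Can a mechanism use what the agents know to avoid the exponential overpayment? And how accurate must their knowledge be?

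\subsection{Our contributions}

We answer both questions in the setting of MP: every agent owns one element, every agent takes part, and the mechanism always buys a feasible set. Call a maximal group of elements that lie in exactly the same feasible sets a \emph{segment}. An agent has \emph{uncertainty at most $d$} if she can place the true size of her own segment in an interval $[m,m+d]$. The auctioneer does not know these intervals. We assume that no agent plays a weakly dominated strategy, and we evaluate a mechanism at its \emph{worst} profile of undominated strategies.

Our main result (Theorem~\ref{thm:main}) is that for $0\le d\le n-2$, the best possible frugality ratio lies between
\[
\tfrac1{64}\,(n-d)^2\,2^d \qquad\text{and}\qquad 4\,(n-d)^2\,2^d .
\]
The optimum is over individually rational mechanisms that have a finite ratio on each set system and are \emph{bounded}, meaning that each dominated strategy is dominated by an undominated one. They may be randomized, use any message set, pay losers, and depend on $n$ and $d$. Thus the ratio is quadratic when agents know the sizes of their own segments, and it is polynomial precisely when $d=O(\log n)$. At $d=n-2$ it returns to the order $2^n$ found in \cite{IKSY}.

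The upper bound comes from a deterministic mechanism, \DS{} (``declared splits''). An agent describes how she would have divided her element and is credited with what the division would have earned. Every undominated strategy of \DS{} uses a single name and the true cost, whatever the agent knows. A version of \DS{} that is given neither $n$ nor $d$ is within a factor $O((d+1)^2\log^2 n)$ of optimal for all $n$ and $d$ simultaneously.

Finally, we show that the change of solution concept is necessary. With individually rational dominant strategies the ratio is at least $2^{n-3}$, even if all agents know the whole set system and the mechanism may ask them about it (Theorem~\ref{thm:dominant}). So neither informed agents nor the weaker solution concept removes the exponential on its own, while the two together reduce it to $n^2$.

\subsection{Related Work}

The closest work is \cite{IKSY}, from which we take the model of self-division, the use of exponential multiplicative penalties, and the observation that an agent must earn as much as her two halves. The lower bound there applies to every class of set systems closed under subdivision. It concerns deterministic mechanisms in which reporting the true cost under one name is dominant, and its constant depends on the mechanism. Our lower bounds are for path auctions, but they cover far more mechanisms and have absolute constants. They also use an averaging argument over pairs of edges on two disjoint paths, which is due to Elkind, Sahai and Steiglitz \cite{ESS}.

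Bounded mechanisms were introduced by Jackson \cite{Jackson}, who showed that without such a restriction almost anything can be implemented in undominated strategies, by means of infinite chains of dominated strategies. Babaioff, Lavi and Pavlov \cite{BLP} brought undominated strategies to algorithmic mechanism design. It is known that a designer can gain by giving up dominant strategies, however the agents choose among their undominated ones; see Li and Dworczak \cite{LD}. Lower bounds are harder in this setting, as there is no revelation principle \cite{Carroll}. Yamashita \cite{Yamashita} obtains such bounds by following chains of strategies, each dominating the previous one for a suitable type. We use chains of this kind, in which each strategy dominates two copies of its predecessor.

False-name bids in combinatorial auctions were studied by Yokoo, Sakurai and Matsubara \cite{YSM}, and several later papers address false names with weaker solution concepts. Babaioff, Dobzinski, Oren and Zohar \cite{BDOZ} use iterated removal of dominated strategies to reward the propagation of information cheaply, and show that dominant strategies cannot do so. Their scheme pays a node what it would have received by cloning itself, an idea that \DS{} shares. Mazorra and Della Penna \cite{MD} show that a symmetric mechanism with dominant strategies can hand out only an $n/2^{n-1}$ fraction of a reward to $n$ players, and that more is possible in equilibrium when the players know their number. Gafni and Tennenholtz \cite{GT} analyze VCG under false names for a refinement of safety-level strategies. These papers do not concern frugality. Our mechanism needs no equilibrium assumption, no prior, and no belief that the other agents are rational.

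\section{Preliminaries}\label{sec:prelim}

A \emph{set system} $\Sigma=(E,\Feas)$ consists of a finite set $E$ of elements and a nonempty family $\Feas$ of feasible subsets. Throughout, set systems are \emph{monopoly-free}: each element is missing from some feasible set. As in path auctions, we list only minimal feasible sets and only useful elements. That is, no feasible set contains another, and every element lies in a feasible set. Each element $e$ has its own agent, who incurs a private cost $c_e\ge0$ if $e$ is bought. We write $c(S)=\sum_{e\in S}c_e$, and likewise for other quantities.

Two elements are \emph{in series} if they belong to the same feasible sets. The equivalence classes of this relation are the \emph{segments}, and contracting each segment to one element gives the \emph{skeleton}. A set system is specified by its skeleton and the sizes of its segments. We regard the elements of a segment as ordered, like the edges of a path. An agent \emph{self-divides} by replacing her element with several consecutive pieces, all of which are needed wherever the element was. This lengthens her segment and changes nothing else.

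\begin{definition}
A \emph{mechanism} has an arbitrary set of messages. Its input is a skeleton with a nonempty finite sequence of messages for each segment. Each position in such a sequence is a \emph{name}. The mechanism selects a feasible set and a payment for every name, possibly at random, with finite expectations.

A \emph{strategy} is a nonempty finite sequence of messages, one for each piece of the agent's element. The sequence for a segment is the concatenation of the strategies of its agents. An agent's \emph{profit} is the expected total payment to her names, minus her expected cost.
\end{definition}

Mechanisms need not treat segments or positions symmetrically. From now on, ``payment'' means expected payment.

\subsection{Knowledge and Dominance}

An agent's \emph{knowledge} is a set $I$ of pairs $(\Sigma,e)$, namely the set systems and own positions that she considers possible. It contains the true pair. Let $m(I)$ be the least size of the segment of $e$ over all $(\Sigma,e)\in I$. She has \emph{uncertainty at most $d$} if all these sizes are at most $m(I)+d$. She is \emph{fully informed} if $|I|=1$. Her \emph{type} is the pair $(I,c)$, where $c$ is her cost.

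An \emph{environment} is the part of the input that she does not control. It comprises the skeleton, which segment is hers, the sequences of the other segments, and the possibly empty sequences to her left and right. It is \emph{possible} for $I$ if it arises from some pair in $I$ and some strategies of the other agents. In a possible environment, her segment has at least $m(I)-1$ names besides her own.

For a fixed type, we write $\sigma'\succeq\sigma$ if strategy $\sigma'$ yields at least the profit of $\sigma$ in every possible environment. If it yields strictly more in one of them, then $\sigma'$ \emph{dominates} $\sigma$. A strategy $\sigma'$ is \emph{dominant} if $\sigma'\succeq\sigma$ for all $\sigma$. In an \emph{undominated profile}, each agent plays a strategy that is undominated for her type.

\begin{definition}
A mechanism is \emph{bounded} \cite{Jackson} if, for every type and every strategy $\sigma$, there is an undominated $\sigma'\succeq\sigma$. It is \emph{individually rational} if all profits are nonnegative in every undominated profile.
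\end{definition}

Every mechanism in which all types have dominant strategies is bounded.

\subsection{Frugality}

We use the same benchmark as \cite{IKSY}.

\begin{definition}[\cite{KKT}]
Let $S$ be a cheapest feasible set, with ties broken lexicographically. Then $\nu(c)$ is the minimum of $x(S)$ over all vectors $x$ such that
\begin{enumerate}
\item $x_e\ge c_e$ for all $e\in S$;
\item $x(S\setminus T)\le c(T\setminus S)$ for all $T\in\Feas$;
\item each $e\in S$ is missing from some $T_e\in\Feas$ for which the second constraint is tight.
\end{enumerate}
\end{definition}

We need two facts about $\nu$. The first is also used in \cite{IKSY}.

\begin{lemma}\label{lem:nu}
(a) Every element $e$ is missing from some feasible set of cost at most $\nu(c)$.
(b) If $T\in\Feas$ is disjoint from $S$, then $\nu(c)\le c(T)$.
\end{lemma}

\begin{proof}
Let $x$ attain the minimum. If $e\notin S$, then $S$ itself serves for (a). Otherwise, $\nu(c)=c(T_e\setminus S)+x(S\cap T_e)\ge c(T_e)$. Part (b) is the second constraint.
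\end{proof}

\begin{definition}
The \emph{frugality ratio} $\phi^d_{\mech}(\Sigma)$ is the least $\phi$ such that $\mech$ pays at most $\phi\cdot\nu(c)$ in total, for all costs $c$, all knowledge of uncertainty at most $d$, and all undominated profiles on the true set system $\Sigma$. It is infinite if there is no such $\phi$. Let
\[
\Phi(n,d)=\inf_{\mech}\ \sup_{\Sigma:\,|E|\le n}\ \phi^d_{\mech}(\Sigma),
\]
where $\mech$ ranges over the bounded, individually rational mechanisms for which $\phi^d_{\mech}$ is finite on every set system.
\end{definition}

\begin{theorem}\label{thm:main}
For all integers $0\le d\le n-2$,
\[
\tfrac1{64}\,(n-d)^2\,2^d\ \le\ \Phi(n,d)\ \le\ 4\,(n-d)^2\,2^d .
\]
\end{theorem}

We prove the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\section{A Mechanism with Declared Splits}\label{sec:upper}

The mechanism gives each name a \emph{share} and runs VCG on the bids divided by the shares. The shares in a segment sum to at most a constant, and we want none of them to be very small. To this end, each name states a lower bound on the size of its segment. If all these bounds are within $d$ of the number of names, every name receives one unit of share.

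An agent might now invent names to collect more units. We therefore let her declare such a division instead of carrying it out. The declared names may declare divisions of their own, so a declaration is a tree. The main task is to show that honoring all declarations requires only few units.

\subsection{The Mechanism \DS}

Fix integers $D\ge1$ and $d\ge0$. A \emph{$(D,d)$-plan} is a rooted tree in which every node $v$ has zero or two children, depth less than $D+d$, and a label $\lambda(v)\in\{1,\dots,D\}$. The root has depth $0$. There are finitely many such plans.

If a segment has $K$ names, their plans form a forest with $K$ roots. A \emph{cut} is a set of nodes that meets each root-to-leaf path of the forest exactly once. It represents the names that would be present if some of the declared divisions took place. Suppose that a cut $Y$ lies at or below a cut $Z$, and that $y\in Y$ is $h$ levels below $z\in Z$. Then
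\begin{equation}\label{eq:cut}
|Y|\ \ge\ |Z|+h .
\end{equation}
Indeed, besides $y$, the cut $Y$ has a node in each of the $h$ subtrees that branch off the path from $z$ to $y$, and in the subtree of each other node of $Z$.

\begin{definition}
A cut $Y$ is \emph{consistent} if every $y\in Y$ satisfies:
\begin{enumerate}
\item[(C1)] $|Y|\le\lambda(y)+d$;
\item[(C2)] $|Y|\ge\lambda(v)+h$ whenever $v$ is the ancestor $h\ge1$ levels above $y$.
\end{enumerate}
A node is \emph{active} if it lies in a consistent cut. The \emph{score} of a name is the largest size of an antichain of active nodes in its plan.
\end{definition}

Here an antichain is a set of nodes none of which is an ancestor of another. By (C1), consistent cuts have at most $D+d$ nodes.

The parameters of \DS{} are a nonempty set $\Pi$ of pairs $p=(D,d)$ and weights $w_p>0$ with $\sum_{p\in\Pi}w_p\le1$. For Theorem~\ref{thm:main}, a single pair of weight $1$ suffices. The message of a name $x$ consists of a bid $b_x\ge0$ and a $p$-plan for each $p\in\Pi$. Scores are computed separately for each segment and each $p$. Let $\score_p(x)$ be the score of $x$, and let $\lambda_p(x)$ be the root label of its $p$-plan. If the segment of $x$ has $K$ names, the share of $x$ is
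\begin{equation}\label{eq:share}
\theta_x=2^{-K}+\sum_{p=(D,d)\in\Pi}w_p\left(\frac{\score_p(x)}{D\,2^d}+g\big(\lambda_p(x),K\big)\right),
\end{equation}
where
\[
g(\lambda,K)=\begin{cases}(2-1/\lambda)\,4^{-K}&\text{if }\lambda\le K,\\ 0&\text{otherwise.}\end{cases}
\]
The term $2^{-K}$ is the penalty of MP, applied within one segment. The term $g$ serves only to make certain preferences strict.

For a set $S$ of names, let $W(S)=\sum_{x\in S}b_x/\theta_x$. The mechanism buys a feasible set minimizing $W$, with ties broken by any fixed rule. For a segment $C$, let
\[
R_C=\min_{T:\ T\cap C=\emptyset}W(T)\ -\ \min_{S:\ S\supseteq C}W(S\setminus C),
\]
where $S$ and $T$ range over feasible sets. This number does not depend on the messages of $C$. The segment $C$ is bought if $W(C)<R_C$, and it is not bought if $W(C)>R_C$. If $C$ is bought, each $x\in C$ is paid its threshold bid $\theta_x\,(R_C-W(C\setminus\{x\}))$. Losers are paid nothing.

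\begin{example}
Let $(D,d)=(3,0)$. Consider the plan whose root has label $1$ and two children: a leaf with label $3$, and a node with label $2$ that has two leaves with label $3$. If an agent is alone in her segment, the three leaves form a consistent cut. She scores $3$ without using a false name.

If three agents in series all submit this plan, no cut is consistent and all scores are $0$. But an agent who knows that her segment has three members loses nothing by raising her root label to $3$. When all three do so, the roots form a consistent cut, and each agent scores $1$.
\end{example}

\subsection{Analysis of \DS}

Different names may draw their scores from different cuts. We first show that the total is nevertheless small.

\begin{lemma}\label{lem:total}
In any forest of $(D,d)$-plans, the scores sum to at most $3D2^d$. Consequently, the shares in any segment sum to at most $4$.
\end{lemma}

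\begin{proof}
It suffices to bound the size of an antichain $A$ of active nodes in the forest. For each $a\in A$, fix a consistent cut containing $a$, and let $A_q$ be the set of those $a$ whose cut has size $q$. We consider only sizes $q$ with $A_q\neq\emptyset$.

Let $Z_q$ be the set of topmost nodes with label at least $q-d$. By (C1), every node of a consistent cut of size $q$ has such a label. Hence $Z_q$ is a cut, and every consistent cut of size $q$ lies at or below it. Call $q$ \emph{narrow} if $|Z_q|\le D$, and \emph{wide} otherwise.

Suppose that there is a narrow size, and let $q^*$ be the largest. Let $a\in A_q$ with $q\le q^*$. If $a$ lies $h\ge1$ levels below some $z\in Z_{q^*}$, then (C2) gives
\[
q^*-d+h\ \le\ \lambda(z)+h\ \le\ q\ \le\ q^*,
\]
so $h\le d$. Every node of the forest is comparable with some $z\in Z_{q^*}$. For a fixed $z$, the nodes of $\bigcup_{q\le q^*}A_q$ comparable with $z$ consist either of one ancestor of $z$, or of an antichain at most $d$ levels below $z$. There are at most $2^d$ of them. So the narrow sizes contribute at most $D2^d$ nodes in all.

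Now let $q$ be wide, and put $r=|Z_q|>D$. By \eqref{eq:cut}, each $a\in A_q$ lies at most $q-r$ levels below $Z_q$. Thus $|A_q|\le r2^{q-r}\le D2^{q-D}$, because $r2^{-r}$ is nonincreasing on the positive integers. Summing over $q\le D+d$ gives at most $2D2^d$. This proves the first claim.

By \eqref{eq:share}, the shares sum to at most $K2^{-K}+3+2K4^{-K}\le4$.
\end{proof}

Next, we show that an agent should merge her names and state what she knows. It matters that this also weakly raises the shares of the other names in her segment, since she wins only together with them.

\begin{lemma}\label{lem:merge}
Let an agent with knowledge $I$ use $j$ names, and put $m=m(I)$. Suppose that $j\ge2$, or that for some $(D,d)\in\Pi$ her plan has a root label below $\min(m,D)$. Then there are plans for a single name, with root label at least $\min(m,D)$ for each $(D,d)\in\Pi$, that have the following effect in every possible environment. Her total share strictly increases, and no other name's share decreases.
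\end{lemma}

\begin{proof}
Fix $(D,d)\in\Pi$ and put $\mu=\min(m,D)$. If $j=1$, raise her root label to $\mu$ if it is smaller. If $j\ge2$, join her $j$ plans into one binary tree by adding $j-1$ nodes above their roots, and label the new nodes $\mu$. Then delete all nodes of depth at least $D+d$. This construction does not depend on the environment.

Fix a possible environment, and let $K$ be the number of names in her segment after the change. Then $K\ge m\ge\mu$. Let $Y$ be a consistent cut of the old forest. Before the deletion, $Y$ is also a cut of the new forest. By \eqref{eq:cut}, applied to the cut formed by the roots, each $y\in Y$ has new depth at most $|Y|-K<D+d$. So $Y$ remains a cut after the deletion.

Condition (C1) still holds, because no label has decreased. If a new or relabeled node $v$ lies $h$ levels above $y\in Y$, then $\lambda(v)+h\le K+(|Y|-K)=|Y|$. So (C2) holds as well. All active nodes therefore stay active. No other name's score decreases, and her new score is at least the sum of her old scores.

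It remains to compare the other terms of \eqref{eq:share}. If $j=1$, the number of names is unchanged, and $g$ strictly increases for each raised label, since $\mu\le K$.

If $j\ge2$, the segment formerly had $K'=K+j-1$ names. For the agent herself, $2^{-K}\ge j2^{-K'}$. Moreover, $g(\mu,K)\ge4^{-K}\ge 2j\cdot4^{-K'}$, while each of her $j$ old values of $g$ was strictly less than $2\cdot4^{-K'}$. For any other name in the segment, the first term of \eqref{eq:share} grows by at least $2^{-K'}$, and the terms $g$ together lose at most $2\cdot4^{-K'}\le2^{-K'}$. Shares in other segments do not change.
\end{proof}

Call a strategy \emph{plain} for the type $(I,c)$ if it uses one name, bids $c$, and has root label at least $\min(m(I),D)$ for each $(D,d)\in\Pi$.

\begin{lemma}\label{lem:plain}
Every strategy that is not plain is dominated by a plain one. The mechanism \DS{} is bounded and individually rational.
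\end{lemma}

\begin{proof}
Fix an environment. Let $C$ be the agent's segment and $J$ the set of her names, and put $\Delta=\max\{0,\,R_C-W(C\setminus J)\}$. If $C$ is bought, each $x\in J$ is paid at most $\theta_x\Delta$. Her profit is therefore at most
\begin{equation}\label{eq:profit}
\max\{0,\ \theta(J)\,\Delta-c\},
\end{equation}
with equality if she uses one name and bids $c$.

Given a strategy $\sigma$ that is not plain, apply Lemma~\ref{lem:merge} if its hypothesis holds, and set the bid to $c$. The result $\sigma'$ is plain. In a possible environment, neither $\theta(J)$ nor $\Delta$ decreases, so $\sigma'\succeq\sigma$.

For strictness, take any $(\Sigma,e)\in I$ and a feasible set $S\ni e$. Let every other agent use one name and fixed plans, and bid $0$ if she is in $S$ and $z\ge0$ otherwise. Every feasible set avoiding $e$ has an element outside $S$. Hence $\Delta=R_C=\gamma z$ for some $\gamma>0$ that depends neither on $z$ nor on our agent's strategy. If Lemma~\ref{lem:merge} was applied, then $\theta(J)$ has strictly increased, and $\sigma'$ is strictly better for large $z$. Otherwise, $\sigma$ differs from $\sigma'$ only in its bid $b\ne c$. Choose $z$ so that the threshold $\theta(J)\gamma z$ lies strictly between $b$ and $c$. Then $\sigma$ either wins at a loss or forgoes a positive profit.

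So undominated strategies are plain, and \eqref{eq:profit} gives individual rationality.

To prove boundedness, note that the plain strategies of a type form a product of finite sets, one for each $p\in\Pi$. This product is compact. The series in \eqref{eq:share} converges uniformly by Lemma~\ref{lem:total}, and shares are at least $2^{-K}$. Hence \eqref{eq:profit} is a continuous function of the plain strategy in each environment, and the set of plain strategies $\sigma'\succeq\sigma$ is closed for every $\sigma$. By compactness, every $\succeq$-chain of plain strategies has a plain upper bound.

Given any $\sigma$, Zorn's lemma now yields a plain $\sigma^*\succeq\sigma$ that no plain strategy dominates. (For finite $\Pi$ this is immediate.) If some other strategy dominated $\sigma^*$, then by the first claim a plain one would too. So $\sigma^*$ is undominated.
\end{proof}

\begin{theorem}\label{thm:upper}
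In every undominated profile of \DS, all agents use one name and bid their true costs. The frugality ratio of \DS{} is finite on every set system, whatever the uncertainty. If $p=(D,d)\in\Pi$ and $\Sigma$ has at most $D+d$ elements, then
\[
\phi^d_{\DS}(\Sigma)\ \le\ 4D^2\,2^d/w_p .
\]
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:plain}. Fix an undominated profile, and let $k$ be the size of the largest segment. Suppose that all shares are at least $1/L$. By Lemmas~\ref{lem:total} and~\ref{lem:nu}(a), a winning segment $C$ is paid at most
\[
4R_C\ \le\ 4\min_{T\cap C=\emptyset}W(T)\ \le\ 4L\min_{T\cap C=\emptyset}c(T)\ \le\ 4L\,\nu(c).
\]
There are at most $|E|-k+1$ segments, and every feasible set omits at least one. So the total payment is at most $4(|E|-k)L\,\nu(c)$.

We may always take $L=2^k$, which shows that the ratio is finite. Now let $|E|\le D+d$. If $k<d$, put $r=D+d-k>D$. The same choice of $L$ gives
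\[
(|E|-k)L\ \le\ r2^{D+d-r}\ \le\ D2^d ,
\]
which is enough.

Suppose that $k\ge d$, so that $|E|-k\le D$. Consider any segment, of size $K\le D+d$. Each of its agents has $m(I)\ge K-d$, so the root label of her $p$-plan is at least $\min(m(I),D)\ge K-d$. The roots therefore form a consistent cut, and every name has $\score_p\ge1$. We may thus take $L=D2^d/w_p$, which gives the stated bound.
\end{proof}

Taking $\Pi=\{(n-d,d)\}$ with weight $1$ proves the upper bound of Theorem~\ref{thm:main}. The auctioneer can also do without the two parameters.

\begin{corollary}\label{cor:free}
There is one deterministic, bounded, individually rational mechanism $\mech$ such that, for all $0\le d\le n-2$ and all $\Sigma$ with at most $n$ elements,
\[
\phi^d_{\mech}(\Sigma)=O\big((n-d)^2\,2^d\cdot(d+1)^2\log^2(n-d)\big).
\]
\end{corollary}

\begin{proof}
Use all pairs $(2^i,d)$ with $i,d\ge0$, with weights
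\[
\frac{1}{(i+1)(i+2)(d+1)(d+2)} .
\]
These sum to $1$. Apply Theorem~\ref{thm:upper} with $i=\lceil\log_2(n-d)\rceil$.
\end{proof}

\paragraph{Size of the messages}
For the single pair $(n-d,d)$, plans with at most $n2^d$ leaves suffice. Given a plan, choose a largest consistent cut $Y$ over all forests that contain the plan. (If there is none, keep only the root.) By (C1) for $Y$ and (C2), no node more than $d$ levels below $Y$ is active in any such forest. Deleting these nodes from the plan changes no consistent cut and leaves at most $n2^d$ leaves.

Scores can be computed in polynomial time. Once the size of the cut is fixed, (C1) and (C2) are conditions on single nodes, and the attainable sizes of cuts through a given node can be found bottom-up. Thus, for path auctions with $d=O(\log n)$, this version of \DS{} has messages of polynomial size and runs in polynomial time.

\section{Lower Bounds}\label{sec:lower}

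For $\kappa\ge1$, let $G_\kappa$ consist of two internally disjoint directed $s$-$t$ paths $P$ and $Q$, with $\kappa$ edges each. If $\kappa\ge2$, we add a parallel \emph{spare} edge next to each of these edges. Every edge of $G_\kappa$ is a segment by itself. All our instances are subdivisions of $G_\kappa$. Such a graph is determined by the sizes of its segments, so a mechanism learns nothing more from seeing the graph itself.

\subsection{A Matching Lower Bound for Undominated Strategies}

We cannot assume that agents bid truthfully, that they refrain from self-division, or that payments are thresholds. We work instead with a fixed family of undominated strategies, which boundedness supplies.

\begin{theorem}\label{thm:lower}
Let $\kappa,m\ge1$ and $d\ge0$. Let $\mech$ be bounded and individually rational, with $\phi^d_{\mech}$ finite on every subdivision of $G_\kappa$. Then there is a graph $G$, obtained from $G_\kappa$ by replacing one edge with a path of $m+d$ edges, such that
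\[
\phi^d_{\mech}(G)\ \ge\ \tfrac12\,\kappa\,m\,2^d .
\]
\end{theorem}

\begin{proof}
For each edge $e$ of $G_\kappa$ we use two kinds of knowledge. With either, the agent knows the skeleton and knows that her segment is $e$. With $I_e$, she also knows that this segment has size $1$. With $I'_e$, she knows that its size lies in $[m,m+d]$. She knows nothing else. Both kinds have uncertainty at most $d$.

\emph{The strategies.}
Fix $M>1$. In all instances below, each spare edge $f$ has one agent, of type $(I_f,M)$, who plays a fixed undominated strategy. For each edge $e$ of $P\cup Q$, boundedness lets us choose the following undominated strategies in turn. Juxtaposition denotes concatenation.
\begin{itemize}
\item For the type $(I'_e,1)$, any undominated strategy $\rho_e$.
\item For the type $(I'_e,0)$, strategies $\sigma_e^0\succeq\rho_e$ and $\sigma_e^{j}\succeq\sigma_e^{j-1}\sigma_e^{j-1}$ for $j=1,\dots,d$.
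\item For the type $(I_e,0)$, a strategy $\tau_e\succeq\sigma_e^d\cdots\sigma_e^d$, with $m$ copies on the right.
\end{itemize}
Unless we say otherwise, $e$ has one agent, who has type $(I_e,0)$ and plays $\tau_e$.

\emph{Line-ups.}
A line-up for $e$ is a sequence of agents of type $(I'_e,0)$ with assigned strategies, one of whom is marked. There are $m$ line-ups of level $d$. Each consists of $m$ agents playing $\sigma_e^d$, and they differ in who is marked. A line-up of level $j\ge1$ has two \emph{children} of level $j-1$. To form them, replace the marked agent with two agents playing $\sigma_e^{j-1}$, and mark either of the two.

A line-up of level $j$ has $m+d-j$ agents, which agrees with their knowledge. There are $m2^d$ line-ups of level $0$ for $e$. For such a line-up $a$, let $\hat a$ be obtained by giving the marked agent cost $1$ and the strategy $\rho_e$.

\emph{Averaging.}
Let $A$ and $B$ be the sets of level-$0$ line-ups for edges of $P$ and of $Q$, respectively. Each has $N=\kappa m2^d$ members. For $a\in A$ and $b\in B$, let $H(a,b)$ be the instance in which $\hat a$ and $\hat b$ occupy their respective edges. Its strategies form an undominated profile. Let $x(a,b)$ and $y(a,b)$ be the probabilities that the segments of $a$ and of $b$ are bought.

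In $H(a,b)$, both $P$ and $Q$ cost $1$, and any other path costs at least $M$. So $\nu\le1$ by Lemma~\ref{lem:nu}(b). Only finitely many graphs occur. Hence the total payment is at most a constant $F$ that does not depend on $M$, $a$ or $b$. A path that avoids both segments uses a spare edge, and by individual rationality the total payment covers the expected cost. Therefore
\[
x(a,b)+y(a,b)\ \ge\ 1-F/M .
\]
Sum this over all pairs. After exchanging the roles of $P$ and $Q$ if necessary, we find $b\in B$ with
\begin{equation}\label{eq:avg}
\sum_{a\in A}x(a,b)\ \ge\ \tfrac12N(1-F/M).
\end{equation}

\emph{The expensive instance.}
Let $H$ be the instance in which only $\hat b$ is inserted. Its strategies again form an undominated profile. Here $P$ costs $0$ and $Q$ costs $1$, so $\nu\le1$.

Fix an edge $e$ of $P$. For a line-up $a$ for $e$, of any level, let $\pi(a)$ be the payment to the marked agent when $a$ replaces the owner of $e$ in $H$. For an agent of cost $0$, profit and payment coincide. We obtain three inequalities.
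\begin{enumerate}
\item By sending $m$ copies of $\sigma_e^d$, the owner of $e$ in $H$ would create the input of the level-$d$ line-ups and collect the payments of all $m$ agents. By the choice of $\tau_e$, she is paid at least the sum of $\pi(a)$ over these line-ups.
\item Let $a$ have level $j\ge1$ and children $a',a''$. By sending $\sigma_e^{j-1}\sigma_e^{j-1}$, the marked agent of $a$ would collect $\pi(a')+\pi(a'')$. Her environment is possible for $I'_e$, so $\pi(a)\ge\pi(a')+\pi(a'')$.
\item Let $a$ have level $0$. By sending $\rho_e$, its marked agent would create the input of $H(a,b)$. There, the agent playing $\rho_e$ has cost $1$, so by individual rationality she is paid at least $x(a,b)$. Hence $\pi(a)\ge x(a,b)$.
\end{enumerate}
Together, these show that the owner of $e$ in $H$ is paid at least the sum of $x(a,b)$ over the level-$0$ line-ups $a$ for $e$. No agent's payment in $H$ is negative. Summing over the edges of $P$ and using \eqref{eq:avg}, the total payment is at least $\frac12N(1-F/M)$.

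The graph of $H$ is one of at most $2\kappa$ graphs, whatever the value of $M$. Letting $M\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Put $D=n-d\ge2$. If $D<16$, take $\kappa=1$ and $m=D-1$. The graph has $m+d+1=n$ edges, and $\kappa m/2=(D-1)/2\ge D^2/64$.

If $D\ge16$, take $\kappa=\lfloor D/8\rfloor\ge D/16$ and $m=D+1-4\kappa>D/2$. The graph has $4\kappa+m+d-1=n$ edges, and again $\kappa m/2\ge D^2/64$.
\end{proof}

\subsection{An Exponential Lower Bound for Dominant Strategies}

In \DS, the best plan for an agent depends on the plans of the others. One might hope to avoid this by asking informed agents to describe the true set system and comparing their answers. We show that no such scheme can have both dominant strategies and a subexponential ratio. The bound holds even if the designer selects which dominant strategy each agent plays.

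\begin{theorem}\label{thm:dominant}
Fix a mechanism. Suppose that every fully informed type on a subdivision of $G_1$ is assigned a dominant strategy whose profit is nonnegative in every possible environment. Then for every $n\ge3$ there is a graph, consisting of an $s$-$t$ edge and an $s$-$t$ path of $n-1$ edges, on which the assigned strategies give
\[
\sup_c\ \frac{\text{total payment}}{\nu(c)}\ \ge\ 2^{n-3}.
\]
\end{theorem}

\begin{proof}
The \emph{shape} of an environment records whether the agent is on $P$ or on $Q$, and which of the sequences to her left and right are nonempty. For each shape, there is a fully informed agent for whom all environments of that shape are possible. She has exactly one agent on each nonempty side, and the other path is a single edge. We call her assigned strategy at cost $c$ the \emph{blind} strategy for this shape and cost. In every environment of this shape, it is a best response and has nonnegative profit.

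Put $k=n-1$, and number the positions on a path $0,\dots,k-1$. Let both paths have $k$ agents playing blind strategies. Give cost $1$ to position $i$ on $P$ and position $j$ on $Q$, and cost $0$ to all others. Let $x(i,j)$ be the probability that $P$ is bought. If $i$ and $j$ are independent and binomially distributed with parameters $k-1$ and $1/2$, one of the two paths is bought with probability at least $1/2$. Without loss of generality it is $P$. So there is a $j$ with
\begin{equation}\label{eq:binom}
\sum_{i=0}^{k-1}\binom{k-1}{i}\,x(i,j)\ \ge\ 2^{k-2}.
\end{equation}

Now let the true instance be as follows. The path $P$ is one edge of cost $0$. The path $Q$ has $k$ edges, with cost $1+\varepsilon$ at position $j$ and cost $\varepsilon>0$ elsewhere. By Lemma~\ref{lem:nu}, $\nu=1+k\varepsilon$. Let $\omega$ be the sequence that the fully informed agents of $Q$ send under their assigned strategies.

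We claim that if $Q$ sends $\omega$ in the input that defines $x(i,j)$, then $P$ is still bought with probability at least $x(i,j)$. Switch the agents of $Q$ from their blind strategies to their assigned ones, one at a time. At each step, the environment of the switching agent is possible for her, because the single true agent of $P$ could send any sequence. So her old strategy is a best response at some cost $c$, and her new one is a best response at cost $c+\varepsilon$. Let $\pi,\pi'$ be her payments and $y,y'$ the probabilities that $Q$ is bought, before and after the switch. Then
\[
\pi-cy\ \ge\ \pi'-cy'
\qquad\text{and}\qquad
\pi'-(c+\varepsilon)y'\ \ge\ \pi-(c+\varepsilon)y .
\]
Adding these gives $y'\le y$, which proves the claim.

Keep $\omega$ fixed. Let $P$ have $\ell+r+1$ agents of cost $0$ playing blind strategies, and let $V(\ell,r)$ be the payment to the one with $\ell$ agents to her left. She could send the blind strategies of two adjacent agents, and this would change no other agent's shape. Hence, as in \cite{IKSY},
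\[
V(\ell,r)\ \ge\ V(\ell,r+1)+V(\ell+1,r).
\]
She could also play her blind strategy for cost $1$, whose payment is at least the probability that $P$ is bought. By the claim, $V(i,k-1-i)\ge x(i,j)$. Iterating the recurrence and using \eqref{eq:binom}, we get
\[
V(0,0)\ \ge\ \sum_{i=0}^{k-1}\binom{k-1}{i}V(i,k-1-i)\ \ge\ 2^{k-2}=2^{n-3}.
\]
The true agent of $P$ plays a dominant strategy, so she is paid at least $V(0,0)$. No other agent's payment is negative. Letting $\varepsilon\to0$ proves the theorem.
\end{proof}

Since MP has ratio at most $2^n$ \cite{IKSY}, this bound is tight up to a factor of $8$.

\section{Concluding remarks}

For agents who own one element each and avoid dominated strategies, we have determined the optimal frugality ratio $\Phi(n,d)$ under self-division up to an absolute constant. Its exponent is the agents' uncertainty about their own segments. Under dominant strategies, the exponent remains the number of elements, however much the agents know.

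Several questions remain. Our quadratic lower bound for $d=0$ uses agents who do not know the sizes of the other segments. We do not know whether $O(n^2)$ can be improved when all agents are fully informed. We also do not know how much of the loss in Corollary~\ref{cor:free} is necessary for a mechanism that is given neither $n$ nor $d$. Finally, \DS{} relies on each agent's names lying in one segment. It would be interesting to know what knowledge of the ownership structure can achieve in undominated strategies when agents own several elements.

\end{document}
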